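\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\co{\operatorname{co}}
\def\ri{\operatorname{ri}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{On convex sets that have no convex representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\K=\{x\in\R^n: g_j(x)\geq0,\ j=1,\ldots,m\}$ be compact and convex, where the $g_j$ need not be concave but satisfy Slater's condition and have nonzero gradients where they are active. We ask whether $\K$ can always be described anew by finitely many continuously differentiable concave functions satisfying Slater's condition. For real analytic $g_j$ we prove that this is possible if and only if no tangent hyperplane of $\K$ is met, within $\K$, by other tangent hyperplanes at arbitrarily small angles. For such data the condition always holds in the plane. It fails for a set in $\R^3$ defined by three polynomials, and every nondegenerate $C^2$ representation of that set has a nonconvex log-barrier. With $C^\infty$ data, a convex representation may fail to exist already in the plane.
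\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R$ be convex and of class $C^1$. We are concerned with the problem
\begin{equation}\label{pb}
\mathbf{P}:\quad \min_x\,\{f(x): x\in\K\},
\end{equation}
whose feasible set
\begin{equation}\label{setk}
\K=\{x\in\R^n: g_j(x)\geq0,\ j=1,\ldots,m\}
\end{equation}
is compact and convex, with $g_j\in C^1(\R^n)$. Call the representation $(g_j)$ \emph{admissible} if all the $g_j$ are positive at some point (Slater's condition) and
\begin{equation}\label{nondeg}
\nabla g_j(x)\neq0\quad\text{whenever $x\in\K$ and $g_j(x)=0$}.
\end{equation}
By a \emph{convex representation} we mean a representation by finitely many concave $C^1$ functions that satisfies Slater's condition.\footnote{Both requirements matter. Without Slater's condition, $-d(x,\K)^2$ represents $\K$, where $d$ is the Euclidean distance. Without differentiability, one can use a Minkowski functional.} It is automatically admissible.

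Lasserre proved that two basic facts of convex programming hold for every admissible representation. The Karush-Kuhn-Tucker (KKT) points of $\mathbf P$ are exactly its minimizers \cite{L1}, and as $\mu\to0$ the stationary points of the log-barrier
\begin{equation}\label{barrier}
\phi_\mu=f-\mu\sum_{j=1}^m\ln g_j
\end{equation}
accumulate only at minimizers \cite{L2}. Nonsmooth versions are due to Dutta and Lalitha \cite{DL}, Mart\'inez-Legaz \cite{ML} and Dutta \cite{D}. In these works, ``without convex representation'' means that the given functions are not concave.

This leaves a question about the set itself. \emph{If $\K$ has an admissible representation, does it also have a convex one?} The new functions may be unrelated to the $g_j$, and there may be more of them. A positive answer would mean that every problem treated in \cite{L2} is an ordinary smooth convex program written in an inconvenient way.

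The closest results that we know are sufficient conditions. A smoothly bounded convex domain has a convex defining function; see Herbig and McNeal \cite{HM}. Helton and Nie \cite[\S4]{HN} construct defining polynomials that are concave on $\K$, under strict quasiconcavity or positive curvature hypotheses. Azagra and Mudarra \cite[Theorem 1.13]{AM} determine when a compact set with a continuous field of normals lies on the boundary of one $C^1$ convex body. Our question is whether the boundary of $\K$ can be shared among finitely many such bodies, each containing $\K$, when flat faces and tangencies between constraints are allowed.

\medskip
{\bf Contribution.} We show that the answer is negative in general and, for analytic data, we determine exactly when it is positive. Say that a hyperplane is \emph{tangent} to $\K$ if it is a limit of supporting hyperplanes taken at boundary points where the supporting hyperplane is unique. Measure angles between outer normals, and consider the following property.

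\begin{quote}
\emph{Angle condition.} For every tangent hyperplane $H$ there is $\theta_H>0$ such that each other tangent hyperplane that meets $H\cap\K$ makes an angle at least $\theta_H$ with $H$.
\end{quote}

Our main result, Theorem \ref{main}, states that a set with an admissible real analytic representation has a convex representation if and only if it satisfies the angle condition. No curvature or transversality is assumed, and $\theta_H$ need not be uniform in $H$.

With analytic data the condition holds whenever $n\leq2$. It fails for the convex set
\begin{equation}\label{bad}
\{x\in\R^3:\ x_3\geq0,\quad x_3\geq(x_1^2-x_2)(3x_1^2-2x_2)^2,\quad \|x\|^2\leq1\}.
\end{equation}
Adding bounded auxiliary variables does not give this set a convex representation. Moreover, for each of its admissible representations with Lipschitz gradients, $\phi_\mu$ is nonconvex for all $f$ and all $\mu>0$. So the theorems of \cite{L1,L2} do cover more feasible sets than smooth convex programming. Two further examples show that in Theorem \ref{main} the data cannot be merely $C^\infty$, and that the class $C^1$ in the conclusion cannot be replaced by any fixed class $C^{1,\alpha}$.

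\section{Main result}

We work under the following hypothesis.

\begin{assumption}\label{ass}
The set $\K$ in \eqref{setk} is compact and convex, and its representation $(g_j)$ is admissible.
\end{assumption}

Our starting point is the following theorem.

\begin{thm}[\cite{L1}]\label{kkt}
Under Assumption \ref{ass}, a point $x\in\K$ solves $\mathbf P$ if and only if $\nabla f(x)$ is a nonnegative combination of the gradients $\nabla g_j(x)$ with $g_j(x)=0$.
\end{thm}

Place the origin at an interior point of $\K$, and let $\K^\circ=\{a:\la a,x\ra\leq1\ \forall x\in\K\}$ be the polar body. For $a\in\partial\K^\circ$ and $x\in\partial\K$ put
\[
F(a)=\{y\in\K:\la a,y\ra=1\},\qquad N(x)=\{b\in\K^\circ:\la b,x\ra=1\}.
\]
These are the proper exposed faces of $\K$ and of $\K^\circ$. Let $Z_j=\{x\in\K:g_j(x)=0\}$ and $J(x)=\{j:g_j(x)=0\}$. By \eqref{nondeg} no $g_j$ vanishes at an interior point, so $\bigcup_jZ_j=\partial\K$.

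For $x\in Z_j$, convexity of $\K$ gives $\la\nabla g_j(x),y-x\ra\geq0$ for all $y\in\K$. Hence $\la\nabla g_j(x),x\ra<0$, and
\[
\nu_j(x):=\frac{\nabla g_j(x)}{\la\nabla g_j(x),x\ra}\in N(x).
\]
Applying Theorem \ref{kkt} to $f=-\la a,\cdot\ra$ for $a\in N(x)$, we get
\begin{equation}\label{normal}
N(x)=\co\{\nu_j(x):j\in J(x)\},\qquad x\in\partial\K.
\end{equation}

Let $T$ be the closure of the set of extreme points of $\K^\circ$, so that
\begin{equation}\label{dual}
\K=\{x:\la a,x\ra\leq1\ \ \forall a\in T\}.
\end{equation}
By Straszewicz's theorem \cite[Theorem 18.6]{R}, $T$ is also the closure of the set of exposed points of $\K^\circ$, that is, of those $a$ with $N(x)=\{a\}$ for some $x$. Thus $T$ parametrizes the tangent hyperplanes of $\K$.

Two distinct points $a,b\in T$ are \emph{adjacent} if $F(a)\cap F(b)\neq\emptyset$. Since $\K$ is compact, the relation ``equal or adjacent'' is closed in $T\times T$. A subset of $T$ is \emph{independent} if it contains no adjacent pair. In this language the angle condition reads:
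\begin{equation}\label{angle}
\text{no $a\in T$ is a limit of points of $T$ adjacent to $a$.}
\end{equation}

The first lemma turns our question into a coloring problem. Part (a) is a form of \cite[Lemma 2.1]{AM}, and the construction in (c) adapts the convex envelope method of that paper.

\begin{lem}\label{color}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(a)] If $g_j$ is concave on $\K$, $x\in Z_j$ and $a=\nu_j(x)$, then $F(a)\subset Z_j$ and $\nu_j=a$ on $F(a)$.
\item[(b)] If all the $g_j$ are concave on $\K$, then $T$ is a union of $m$ closed independent sets.
\item[(c)] If $T$ is a union of $M$ nonempty closed independent sets, then $\K$ has a convex representation with $M$ functions.
\end{itemize}
\end{lem}

\begin{proof}
(a) The function $w(y)=\la\nabla g_j(x),y-x\ra-g_j(y)$ is convex and nonnegative on $\K$, with $w(x)=0$ and $\nabla w(x)=0$. If $z\in F(a)$ then $w(z)=-g_j(z)\leq0$, so $w(z)=g_j(z)=0$. Let $x_s=(1-s)x+sz$ with $0\leq s<1$. Then $w(x_s)=0$ and, for $y\in\K$ and $t\downarrow0$,
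\[
0\leq w\bigl(x_s+(1-s)t(y-x)\bigr)\leq(1-s)\,w\bigl(x+t(y-x)\bigr)=o(t).
\]
As $\K-x$ spans $\R^n$, it follows that $\nabla w(x_s)=0$. Letting $s\to1$ gives $\nabla g_j(z)=\nabla g_j(x)$, and so $\nu_j(z)=a$.

(b) The sets $S_j=T\cap\nu_j(Z_j)$ are compact. By \eqref{normal} their union contains every extreme point of $\K^\circ$, so it equals $T$. If $a,b\in S_j$ and $z\in F(a)\cap F(b)$, then $a=\nu_j(z)=b$ by (a).

(c) Let $S\subset T$ be nonempty, closed and independent. Fix $R>\max_{\K}\|x\|$ and define the convex function
\[
q(x)=\max\Bigl\{\max_{a\in S}\,\la a,x\ra-1,\ \|x\|^2-R^2\Bigr\}.
\]
We have $q\leq0$ on $\K$ and $q(0)<0$. The set $Z=\{x\in\K:q(x)=0\}$ is compact and nonempty. At $z\in Z$ the quadratic term is negative and, by independence, the maximum over $S$ is attained at a single point. Therefore $q$ is differentiable at $z$.

The continuous function
\[
\varepsilon(x)=\min\bigl\{d(x,Z)^2,\ \tfrac12(|q(x)|+d(x,\K))\bigr\}
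\]
vanishes exactly on $Z$. By a partition of unity there is a smooth function $w$ on $\R^n\setminus Z$ with $q\leq w\leq q+\varepsilon$. Set $w=q$ on $Z$. Since $0\leq w-q\leq d(\cdot,Z)^2$, the function $w$ is differentiable on all of $\R^n$.

Kirchheim and Kristensen \cite{KK} proved that if a differentiable function on $\R^n$ tends to $+\infty$ at infinity, then its convex envelope is $C^1$. Let $v$ be the convex envelope of $w$. Then $q\leq v$ on $\R^n$, and $v\leq w\leq q/2$ on $\K$. So $h_S=-v$ is concave and $C^1$, is nonnegative on $\K$ and positive at $0$, and $h_S(x)\geq0$ implies $\la a,x\ra\leq1$ for all $a\in S$. By \eqref{dual}, the functions $h_S$ attached to the $M$ given sets represent $\K$.
\end{proof}

For analytic data we construct such a covering in two steps, at first without asking that the sets be closed. We call a set or a map \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions to compact cubes of analytic functions on $\R^n$, and it is closed under first-order definitions. In particular $T$ and the adjacency relation are definable when the $g_j$ are analytic. We use three standard facts \cite{vdD,DM}, with the convention $\dim\emptyset=-1$.
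\begin{itemize}
\item[(D1)] A definable set splits into finitely many connected definable $C^1$ manifolds, on each of which a given definable function is continuous.
\item[(D2)] If $X\neq\emptyset$ is definable, then $\dim\overline X=\dim X$ and $\dim(\overline X\setminus X)<\dim X$.
\item[(D3)] In a definable family of finite sets, the cardinalities are bounded.
\end{itemize}

\begin{lem}\label{finite}
Let Assumption \ref{ass} hold and let the $g_j$ be real analytic.
\begin{itemize}
\item[(a)] Every proper face of $\K^\circ$ contains only finitely many points of $T$.
\item[(b)] $T$ is a finite union of definable independent sets.
\end{itemize}
\end{lem}

\begin{proof}
Let $Q$ be a proper face of $\K^\circ$, with relative interior $\ri Q$. Then
\begin{equation}\label{face}
a\in\ri Q,\ x\in F(a)\quad\Longrightarrow\quad Q\text{ is a face of }N(x).
\end{equation}
By \eqref{normal}, $Q$ is a polytope.

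(a) As $Q$ has finitely many faces, it suffices to prove that $T\cap\ri Q$ is finite. Consider the compact definable sets
\[
E_j=\{x\in Z_j:\ \la\nabla^2g_j(x)e,e\ra\leq0\ \text{ for all }e\perp\nabla g_j(x)\}.
\]
Suppose that $x$ is interior to $Z_j$ relative to $\partial\K$. Near $x$, the function $g_j$ vanishes on $\partial\K$ and decreases along rays from the origin. Hence $g_j\leq0$ near $x$ on the supporting hyperplane $x+\nabla g_j(x)^\perp$, and so $x\in E_j$.

The $Z_j$ form a finite closed cover of $\partial\K$, so the union of their relative interiors is dense. Thus $\bigcup_jE_j=\partial\K$. The compact set $\bigcup_j\nu_j(E_j)$ therefore contains all exposed points of $\K^\circ$, and hence contains $T$.

It remains to show that $\nu_j$ takes finitely many values on the definable set $X=\{x\in E_j:\nu_j(x)\in\ri Q\}$. By (D1), it is enough to show that $a(t)=\nu_j(x(t))$ is constant along every $C^1$ curve $x(t)$ in $X$. By \eqref{face}, $\la a(s),x(t)\ra=1$ for all $s$ and $t$. Differentiating,
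\[
\la a,x'\ra=\la a',x\ra=\la a',x'\ra=0.
\]
Write $\nabla g_j(x(t))=\lambda(t)a(t)$ with $\lambda<0$, and let $H=\nabla^2g_j(x(t))$. Then $Hx'=\lambda'a+\lambda a'$, so $\la Hx',x'\ra=0$. Now $x'\in a^\perp$, and $H$ is semidefinite on $a^\perp$. Hence $Hx'$ is orthogonal to $a^\perp$, which gives $a'\in\R a$. Since $\la a,x\ra=1$ and $\la a',x\ra=0$, we conclude that $a'=0$.

(b) Let $v$ be an extreme point of $\K^\circ$. By \eqref{normal}, the closed sets
\[
\{x\in F(v)\cap Z_j:\nu_j(x)=v\},\qquad j=1,\ldots,m,
\]
cover $F(v)$. One of them contains a nonempty open subset of the affine hull of $F(v)$. For that $j$, the analytic maps $g_j$ and $x\mapsto\nabla g_j(x)-\la\nabla g_j(x),x\ra v$ vanish on the whole affine hull. So
\begin{equation}\label{vertex}
F(v)\subset Z_j\quad\text{and}\quad\nu_j=v\text{ on }F(v).
\end{equation}
Let $j(v)$ be the least index with property \eqref{vertex}.

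For $a\in T$, let $Q(a)$ be the face of $\K^\circ$ that has $a$ in its relative interior. It consists of the $b\in\K^\circ$ such that $a+t(a-b)\in\K^\circ$ for some $t>0$, so it depends definably on $a$. Put
\[
I(a)=\{j(v):v\text{ is a vertex of }Q(a)\}\subset\{1,\ldots,m\}.
\]
By \eqref{face} and \eqref{vertex},
\[
Q(a)=\co\{\nu_j(x):j\in I(a)\}\qquad\text{for every }x\in F(a).
\]
Consequently, if $a$ and $b$ are adjacent and $I(a)=I(b)$, then $Q(a)=Q(b)$.

By (a) and (D3), the sets $\{b\in T:Q(b)=Q(a)\}$ have bounded cardinality. Let $k(a)$ be the position of $a$ in this set for the lexicographic order. The map $a\mapsto(I(a),k(a))$ takes finitely many values, and its fibers are definable and independent.
\end{proof}

The closure of an independent set need not be independent. The angle condition is what allows us to repair this.

\begin{lem}\label{closed}
Let Assumption \ref{ass} hold, let the $g_j$ be real analytic, and assume \eqref{angle}. Then $T$ is a finite union of closed definable independent sets.
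\end{lem}

\begin{proof}
Call a subset of $T$ \emph{good} if it is covered by finitely many compact definable independent sets. Finite sets are good. Let $\ell\geq1$ and assume, by induction, that all compact definable subsets of $T$ of dimension less than $\ell$ are good.

\smallskip
\emph{Claim. If $A,Y\subset T$ are compact and definable, $\dim Y<\ell$, and $A\setminus Y$ is independent, then $A$ is good.}
\smallskip

The claim completes the induction. Indeed, by Lemma \ref{finite}(b), a definable subset of $T$ of dimension $\ell$ is a finite union of nonempty definable independent sets $X$. For each of them, (D2) allows us to apply the claim with $A=\overline X$ and with $Y$ the closure of $\overline X\setminus X$.

We prove the claim by a second induction, on $\dim Y$. It is trivial if $Y=\emptyset$. Otherwise $Y$ is good, so $Y=S_1\cup\cdots\cup S_p$ with each $S_i$ nonempty, compact, definable and independent. Let $B_i$ be the closure of the set of points of $T$ adjacent to some point of $S_i$, and put
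\[
Y'=\bigcup_{i=1}^p(S_i\cap B_i).
\]

\emph{The set $Y'$ has smaller dimension than $Y$.} By \eqref{angle}, the definable function
\[
\rho(a)=\min\bigl\{1,\ \inf\{\|b-a\|:b\text{ is adjacent to }a\}\bigr\}
\]
is positive on $T$. Let $a\in S_i\cap B_i$. There are $b_k\to a$ with $b_k$ adjacent to some $s_k\in S_i$, and we may assume that $s_k\to s\in S_i$. The points $a$ and $s$ are equal or adjacent, and $S_i$ is independent, so $s=a$. Therefore $\rho(s_k)\leq\|b_k-s_k\|\to0$, whereas $\rho(a)>0$. Split $S_i$ as in (D1) into pieces $C$ on which $\rho$ is continuous. Some piece contains infinitely many $s_k$, and then $a\in\overline C\setminus C$. By (D2), $\dim Y'<\dim Y$.

\emph{Each $S_i$ can be thickened.} With the convention $d(a,\emptyset)=+\infty$, let
\[
W_i=S_i\cup\{a\in A:\ d(a,S_i)=d(a,Y),\ \ 2d(a,S_i)\leq d(a,B_i)\}.
\]
This set is compact and definable. The points of $W_i\setminus S_i$ lie in $A\setminus Y$, so no two of them are adjacent. They lie outside $B_i$, so none is adjacent to a point of $S_i$. Thus $W_i$ is independent.

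\emph{The rest of $A$ is good.} Let $A'$ be the closure of $A\setminus\bigcup_iW_i$. Suppose that $a\in A'\cap Y$, and take $a_k\in A\setminus\bigcup_iW_i$ with $a_k\to a$. Along a subsequence, $d(a_k,S_i)=d(a_k,Y)$ for a fixed $i$. As $a_k\notin W_i$, we have $d(a_k,B_i)<2d(a_k,S_i)\to0$, and so $a\in S_i\cap B_i$. Hence $A'\cap Y\subset Y'$, and $A'\setminus Y'\subset A\setminus Y$ is independent. By the second induction hypothesis $A'$ is good. Since $A\subset A'\cup\bigcup_iW_i$, so is $A$.
\end{proof}

We can now answer the question of the introduction.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold and let the $g_j$ be real analytic. The following are equivalent.
\begin{itemize}
\item[(i)] $\K$ has a convex representation.
\item[(ii)] $\K$ has an admissible representation by functions that are concave on $\K$.
\item[(iii)] $\K$ satisfies the angle condition.
\end{itemize}
If the $g_j$ are polynomials, the functions in {\rm(i)} can be chosen semialgebraic.
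\end{thm}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). By Lemma \ref{color}(b), applied to that representation, $T$ is a finite union of closed independent sets. Suppose that $b_k\to a$ with each $b_k$ adjacent to $a$. One of these sets contains infinitely many $b_k$, and hence also $a$, which is impossible. So (iii) holds. Finally, (iii) implies (i) by Lemma \ref{closed} and Lemma \ref{color}(c).

For polynomial data, read ``semialgebraic'' for ``definable'' throughout; (D1)--(D3) remain valid. The functions $q$ and $\varepsilon$ in the proof of Lemma \ref{color}(c) are then semialgebraic. By Efroymson's theorem \cite[\S8.8]{BCR}, a continuous semialgebraic function on an open semialgebraic set can be approximated by a smooth semialgebraic function within any positive continuous semialgebraic error. So $w$ can be chosen semialgebraic. Its convex envelope is semialgebraic too, being an infimum over convex combinations of $n+1$ points.
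\end{proof}

\begin{cor}\label{poly}
Let Assumption \ref{ass} hold with real analytic $g_j$. If every proper face of $\K$ is a polytope, then $\K$ has a convex representation. This applies in particular if $n\leq2$ or if $\K$ is strictly convex.
\end{cor}

\begin{proof}
If $b$ is adjacent to $a$, the face $F(a)\cap F(b)$ contains one of the finitely many vertices $x$ of $F(a)$, and then $b\in N(x)$. By Lemma \ref{finite}(a) there are only finitely many such $b$, so \eqref{angle} holds.
\end{proof}

\subsection{Discussion}

Statement (i) of Theorem \ref{main} involves an unknown number of unknown functions. By contrast, for polynomial $g_j$ the angle condition is a first-order statement about real numbers. So, by Tarski's theorem, the existence of a convex representation is decidable when the coefficients are rational.

We now show that the condition can fail. In the examples, $T$, $N$ and $\nu_j$ are taken with respect to an arbitrary interior point, which need not be the origin of the coordinates.

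\begin{ex}\label{ex1}
Let $\K$ be the set \eqref{bad}, represented by $g_1=x_3$, $g_2=x_3-u$ and $g_3=1-\|x\|^2$, where
\[
u(x_1,x_2)=r\,(x_1^2+2r)^2,\qquad r=x_1^2-x_2.
\]
This representation is admissible, with Slater point $(0,0,1/2)$.

Let us check that $\K$ is convex. The second derivative of $u$ in the direction $(\xi_1,\xi_2)$ is the quadratic form in $(\xi_1,\,2x_1\xi_1-\xi_2)$ with matrix
\[
\begin{pmatrix}
2(x_1^2+4r)^2+12rx_1^2&\ 4x_1(x_1^2+4r)\\
4x_1(x_1^2+4r)&\ 8x_1^2+24r
\end{pmatrix},
\]
which is positive semidefinite when $r\geq0$. Moreover $u>0$ exactly where $r>0$. So the continuous function $\max(u,0)$ has a local supporting affine function at every point: its tangent where $r>0$, and $0$ elsewhere. It is therefore convex, and so is $\K$.

For $0\leq t<1/2$, the active constraints at $p_t=(t,t^2,0)$ are $g_1$ and $g_2$, with
\begin{equation}\label{grad}
\nabla g_1(p_t)=(0,0,1),\qquad\nabla g_2(p_t)=(-2t^5,t^4,1).
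\end{equation}
Thus $N(p_t)=[a,b_t]$, where $a$ corresponds to the plane $x_3=0$ and $b_t=\nu_2(p_t)$. For $t>0$ the endpoints of this face are distinct extreme points of $\K^\circ$, so they are adjacent points of $T$. As $b_t\to a$ when $t\to0$, the angle condition fails. Hence $\K$ has no convex representation. By Corollary \ref{poly}, three is the least dimension in which this can happen with analytic data.
\end{ex}

One might hope to recover convexity by adding variables, or by asking only for quasiconcave constraints or for a convex barrier. The next result addresses these three possibilities. In the terminology of \cite{L2}, part (b) says that this set is convex ``by accident'' in each of its admissible $C^2$ representations.

\begin{prop}\label{strong}
Let $\K$ be the set \eqref{bad}.
\begin{itemize}
\item[(a)] $\K$ is not an affine image of a compact set that has a convex representation.
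\end{itemize}
Let $(h_i)$ be any admissible representation of $\K$ with Lipschitz gradients on $\K$.
\begin{itemize}
\item[(b)] For some $i$, the set $\{x\in\K:h_i(x)\geq\beta\}$ is nonconvex for all small $\beta>0$.
\item[(c)] For every $f\in C^1(\R^3)$ and every $\mu>0$, the barrier $\phi_\mu=f-\mu\sum_i\ln h_i$ is nonconvex on the interior of $\K$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Suppose that $\K=\pi(\widetilde\K)$, and mark with a tilde the objects attached to a convex representation of $\widetilde\K$. The affine map $\pi$ is onto $\R^3$, hence open. Taking as origins an interior point of $\widetilde\K$ and its image, we may assume that $\pi$ is linear, with adjoint $\pi^*$. If $z\in\widetilde\K$ and $\pi z\in\partial\K$, then $z\in\partial\widetilde\K$, and $c\in N(\pi z)$ if and only if $\pi^*c\in\widetilde N(z)$.

Choose $t_k\downarrow0$ and preimages $z_k\in\widetilde\K$ of $p_{t_k}$, such that $z_k\to z$ and all the $z_k$ have the same active set $I$. By \eqref{normal} we have convex combinations
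\[
\pi^*b_{t_k}=\sum_{i\in I}\lambda_i^k\,\widetilde\nu_i(z_k),
\]
and we may assume that $\lambda^k\to\lambda$. In the limit, $\pi^*a=\sum_i\lambda_i\widetilde\nu_i(z)$. Since $\la\pi^*a,z_k\ra=1$, we have $\la\widetilde\nu_i(z),z_k\ra=1$ whenever $\lambda_i>0$. For these $i$, Lemma \ref{color}(a) gives $\widetilde\nu_i(z_k)=\widetilde\nu_i(z)$. Hence
\[
\pi^*(2b_{t_k}-a)=\sum_{i\in I}(2\lambda_i^k-\lambda_i)\,\widetilde\nu_i(z_k),
\]
which is a convex combination for large $k$. So $2b_{t_k}-a\in N(p_{t_k})=[a,b_{t_k}]$, a contradiction.

(b) We return to the coordinates of \eqref{bad}, with standard basis $e_1,e_2,e_3$. Let $J(\cdot)$ refer to $(h_i)$, and let $L$ be a Lipschitz constant for the gradients. By \eqref{grad}, $N(0)=\{a\}$. So $\nabla h_i(0)=c_ie_3$ with $c_i>0$ for all $i\in J(0)$.

The point $b_t$ is a vertex of $N(p_t)$. By \eqref{normal}, there are an index, say $i=1$, and a sequence $t\downarrow0$ along which $h_1(p_t)=0$ and $\nabla h_1(p_t)$ is a positive multiple of $(-2t^5,t^4,1)$. Then $h_1(0)=0$. Also, for each such $t$ and all small $\delta>0$, we have $p_t+\delta e_2\in\K$ and $h_1(p_t+\delta e_2)>0$. We can therefore fix $y\in\K$ near $0$ with
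\[
y_3=0,\qquad h_1(y)>0,\qquad J(y)\subsetneq J(0),\qquad L\|y\|<\min_{i\in J(0)}c_i.
\]
Let $x_\epsilon=\epsilon e_3$. For $i\in J(0)$ and $\epsilon\downarrow0$,
\begin{equation}\label{est}
h_i(x_\epsilon)=c_i\epsilon+O(\epsilon^2),\qquad|\la\nabla h_i(x_\epsilon),y\ra|\leq L\epsilon\|y\|.
\end{equation}
For small $\epsilon$ we thus have $h_1(y)>h_1(x_\epsilon)$, while
\[
\la\nabla h_1(x_\epsilon),y-x_\epsilon\ra\leq(L\|y\|-c_1)\epsilon+L\epsilon^2<0.
\]
So $h_1$ drops below $\beta=h_1(x_\epsilon)$ on the segment $[x_\epsilon,y]$. Every small $\beta>0$ arises in this way.

(c) For $i\in J(y)$ we have $\partial_3h_i(y)\geq c_i-L\|y\|>0$, so $h_i(x_\epsilon+y)$ is of exact order $\epsilon$. Together with \eqref{est}, this gives
\[
\phi_\mu(x_\epsilon+y)-\phi_\mu(x_\epsilon)=\mu\bigl(|J(0)|-|J(y)|\bigr)\ln\epsilon+O(1)\longrightarrow-\infty.
\]
If $\phi_\mu$ were convex, the left side would be at least $\la\nabla\phi_\mu(x_\epsilon),y\ra$, which stays bounded by \eqref{est}.
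\end{proof}

The next example shows that Theorem \ref{main} and Corollary \ref{poly} both fail for $C^\infty$ data. It uses a phenomenon familiar in descriptive set theory: a closed graph may be easy to color and yet have no finite coloring by sets of low complexity; see e.g.\ \cite{LZ}.

\begin{ex}\label{ex2}
Let $C\subset[0,1]$ be the middle-thirds Cantor set. Write its bounded gaps as $G=(c_G-r_G,c_G+r_G)$, and put $\delta_G=\exp(-1/r_G)$. Take a $C^\infty$ function $\theta:\R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and let $\chi_1(t)=t\theta(t)$ and $\chi_2(t)=t\theta(t-1)$. Then $\max(\chi_1,\chi_2)=\max(t,0)$, and $\chi_1=\chi_2$ for $|t|\geq1$. The functions
\[
u_i(s)=\sum_G\delta_G\,r_G\,\chi_i\Bigl(\frac{s-c_G}{r_G}\Bigr),\qquad i=1,2,
\]
are $C^\infty$, because $\sum_G\delta_Gr_G^{-k}<\infty$ for every $k$. At each $s$ the two series differ in at most one term, so
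\[
\varphi(s):=\max(u_1(s),u_2(s))=\sum_G\delta_G\max(s-c_G,0),
\]
which is convex. Hence
\[
\K=\{x\in\R^2:\ x_2\geq u_1(x_1),\ x_2\geq u_2(x_1),\ x_2\leq\varphi(2)+1,\ -1\leq x_1\leq2\}
\]
satisfies Assumption \ref{ass} with $C^\infty$ data.

The function $\varphi$ is differentiable except at the points $c_G$, with $\varphi'(s)=\sum_{c_G<s}\delta_G$. On $C$ this derivative is continuous and strictly increasing, and it takes all its values there. So $T$ consists of three points, given by the top and the two vertical sides of $\K$, and a homeomorphic copy $\{a_s:s\in C\}$ of $C$. For $s<s'$, the points $a_s$ and $a_{s'}$ are adjacent exactly when $(s,s')$ is a gap. Each point of $T$ is adjacent to at most two others, so the angle condition holds.

However, in any finite closed cover of $C$, some member contains a nonempty relatively open subset of $C$, and hence both endpoints of a gap. By Lemma \ref{color}(b), $\K$ has no convex representation.
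\end{ex}

Finally, no H\"older exponent can be guaranteed for the gradients in Theorem \ref{main}(i), even for strictly convex sets with polynomial data.

\begin{ex}\label{ex3}
Let $u$ be as in Example \ref{ex1}, let $\omega=(x_1^2+x_2^2)^k$ with an integer $k\geq3$, and let $\K\subset\R^3$ be defined by $g_1=x_3-\omega$, $g_2=x_3-\omega-u$ and $g_3=1-\|x\|^2$. This representation is admissible. As $\omega+\max(u,0)$ is strictly convex, so is $\K$, and Corollary \ref{poly} provides a convex representation.

Suppose that some convex representation has locally $\alpha$-H\"older gradients, and put $p_t=(t,t^2,\omega(t,t^2))$. As in the proof of Proposition \ref{strong}(b), one of its functions $h$ satisfies $h(p_t)=0$ and $\nabla h(p_t)=c_t\nabla g_2(p_t)$, with $c_t>0$, along a sequence $t\downarrow0$. Then $h(0)=0$ and $\nabla h(0)=ce_3$, where $c=\lim c_t>0$.

By concavity, $\psi=cx_3-h$ is nonnegative on $\R^3$. Along the sequence, $\psi(p_t)=O(t^{2k})$ and $\partial_2\psi(p_t)\sim-ct^4$. So there is a constant $M$ such that, for small $t$ in the sequence and $0<\tau<1$,
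\[
0\leq\psi(p_t+\tau e_2)\leq Mt^{2k}-\tfrac c2\,t^4\tau+M\tau^{1+\alpha}.
\]
The choice $\tau=(ct^4/(4M))^{1/\alpha}$ gives $t^{4+4/\alpha}=O(t^{2k})$, that is, $\alpha\leq2/(k-2)$. In particular, for $k\geq5$ this set has a convex representation of class $C^1$ but none of class $C^2$.
\end{ex}

\end{document}
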